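# Gradient Ascent and Consistent Clustering on Minimum Spanning Trees in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daneshgar, Javadi and Shariat Razavi cluster a data set by solving a $k$-way isoperimetric problem exactly on its minimum spanning tree. We determine what this procedure estimates for $n$ samples from a smooth density, in two regimes. The first is the Euclidean minimum spanning tree of data with finitely many informative coordinates, in ambient dimension between $C\sqrt{\log n}$ and $\log n/(3\log\log n)$. The second is any fixed dimension, with the tree built from a sparse random set of pairs. In both regimes Prim's algorithm performs gradient ascent on the density, although it only compares edge lengths. Its distance from the gradient line is $\sigma^{1/3}$ up to logarithmic factors, from above and from below, where $\sigma$ is the typical displacement of a coordinate along an edge. We deduce that every optimal subpartition of the tree classifies all but $o(n)$ points according to the basins of attraction of the modes.

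## I. Introduction

### A. A short survey of the main results

Minimum spanning trees are a standard tool in clustering because cut problems that are hard on graphs often become easy on trees. The algorithm of [1] is a clear instance. It replaces the affinity graph by a minimum spanning tree and finds, exactly, $k$ disjoint vertex sets whose largest normalized flow is as small as possible. The first step is supported in [1] by experiments only, and the tree need not preserve the cuts of the graph. So the basic question remains: what do the resulting clusters say about the distribution of the data?

Our answer is that the tree encodes the *gradient flow* of the density, and that its isoperimetric clusters are unions of basins of attraction of this flow.

**Theoretical aspects:** Theorem 1 shows that Prim's algorithm follows the gradient line through its starting point, and gives the exact exponent of the error. No density estimate is involved, and a single edge of the tree points in an almost uniform direction. The drift comes from selection among nearly critical branching clusters, since those that wander uphill are more likely to survive. Theorem 2 shows that the isoperimetric algorithm is consistent. This includes the points of low density, which belong to no giant single linkage cluster at the level where the clusters separate.

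**Practical aspects:** The algorithm tolerates almost $\log n$ coordinates of pure noise without being told which they are. In fixed dimension it needs only $n\,\mathrm{polylog}\,n$ randomly chosen distances and no nearest neighbour search. Moreover, every minimizer leaves only $o(n)$ points unassigned. Hence reducing the residue number, which is strongly NP-hard to do optimally [1], can change the labels of only a vanishing fraction of the data.

Our proofs require the graph of short edges to be locally a tree. They do not cover the complete graph in a fixed dimension. We also bound the flows below by a positive constant, which the exponential kernel of [1] does not do.

### B. Background and related work

The tree algorithm originates in [2] and was extended to outlier constraints in [3]. Worst-case approximations on general graphs use tree cut sparsifiers [4] or semidefinite programming [5]. For Cheeger cuts of the whole affinity graph, convergence to a continuum isoperimetric problem is proved in [6]. None of these results concerns the minimum spanning tree.

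The closest statistical results concern single linkage, which deletes the longest edges of the tree. Hartigan [7] showed that it is inconsistent in dimension at least two. He and Penrose [8] proved that it captures a positive fraction of each high-density cluster. Chaudhuri et al. [9] obtain full consistency for high-density clusters by using a growing number of neighbours. Other methods prune spanning trees subject to size constraints [10], [11].

Basins of attraction are a standard population target for clustering [12], and gradient lines can be estimated from a kernel density estimate [13]. For deterministic edge-weighted graphs, minimum spanning forests are related to watersheds in [14]. We know of no published theorem that identifies the macroscopic paths of the minimum spanning tree of a non-uniform sample.

We borrow several ideas. The branching approximation in high dimension is due to Penrose [15]. The decomposition of Prim's algorithm into finite clusters with decreasing exit levels comes from invasion percolation on homogeneous trees [16], [17]; see [18] for local limits. Our length scale is the mean-field analogue of the front width in gradient percolation [19]. Proposition 7 adapts the sprinkling argument of [20].

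Section II states the model and the results. Section III analyses Prim's algorithm, and Section IV the clusters.

## II. The sampling model and the algorithm

Fix $m\ge2$ and a positive probability density $f$ of class $C^3$ on the flat torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. Let $d=d(n)\ge m$ and $q=q(n)\in(0,1]$. The *position* $\bar x$ of a point $x\in\mathbb T^d$ is the vector of its first $m$ coordinates. We say that $x$ lies *over* a set if $\bar x$ belongs to it. The data set $X$ consists of $n$ independent points with density $f(\bar x)$. The case $d=m$ is allowed.

Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, and define
$$nq\,v_d\,r^d=1,\qquad \sigma=r/\sqrt d\asymp(nq)^{-1/d},\qquad \zeta=\min(q,e^{-d/32}).$$
The *level* of an edge $e$ of Euclidean length $|e|$ is $s(e)=(|e|/r)^d$.

Fix a non-increasing function $\Phi:[0,\infty)\to(0,\infty)$ that has positive infimum and is strictly decreasing on $[0,1/\min f]$. One choice is $1+e^{-s}$. For fixed $d$, another is the exponential kernel $\exp(-s^{1/d})$ with a small positive floor. Given $k$ and $\beta>0$, the algorithm is as follows.

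1. Keep each pair of points independently with probability $q$, to form the affinity graph $G$.
2. Find the minimum spanning tree $T$ of $G$.
3. Give each edge of $T$ the flow $\varphi(e)=\Phi(s(e))^\beta$.
4. Return disjoint nonempty sets $A_1,\dots,A_k\subset X$ that attain
$$\mathrm{MISO}_k(T)=\min\ \max_{1\le i\le k}\frac{\varphi(\partial A_i)}{|A_i|}.$$

Here $\partial A$ is the set of edges of $T$ that leave $A$. Step 4 is the problem solved in [1], with unit vertex weights and zero potential.

Our hypothesis, for a constant $A$, is
$$\sigma\le(\log n)^{-2}\qquad\text{and}\qquad\zeta\le\sigma^A. \tag{H$_A$}$$
For large $n$ it holds in each of the following cases.

- **The Euclidean tree:** $q=1$ and $C_A\sqrt{\log n}\le d\le\log n/(3\log\log n)$.
- **Any fixed dimension:** $d$ is fixed and $(\log n)^{3d}\le nq\le n^{d/(d+A+1)}$.

In the first case $\sigma\to0$ only if $d=o(\log n)$, so the upper limit on $d$ is close to the natural one. The hypothesis gives $nq\gg\log n$, so $G$ is connected with probability tending to one (w.h.p.).

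Write $\Lambda=\log(1/\sigma)$. Let $\gamma_y$ solve $\gamma_y'=\nabla f(\gamma_y)$ with $\gamma_y(0)=y$. Prim's algorithm grows a subtree of $T$ from a root by repeatedly accepting the shortest outgoing edge and *invading* its other end.

**Theorem 1.** *Assume* (H$_5$). *Fix $\tau>0$ and $y$ with $\nabla f(y)\ne0$, and condition the first data point to have position $y$. Run Prim's algorithm from this point until it invades a vertex $x$ with $f(\bar x)\ge f(\gamma_y(\tau))$. Let $\Pi$ be the set of positions of the invaded vertices. Then w.h.p. the run takes at most $\Lambda^3\sigma^{-2}$ steps, and the Hausdorff distance satisfies*
$$\Lambda^{-4}\sigma^{1/3}\ \le\ d_H\big(\Pi,\gamma_y[0,\tau]\big)\ \le\ \Lambda^{5}\sigma^{1/3}.$$

For the second theorem, suppose that the critical points of $f$ are non-degenerate. Let $\ell$ be smaller than the value of $f$ at every local maximum, and suppose that $\{f\ge\ell\}$ has $k\ge2$ components $U_1,\dots,U_k$. Let $C_i$ be the set of $y$ for which $\gamma_y$ converges to a local maximum in $U_i$. By the stable manifold theorem, the $C_i$ partition $\mathbb T^m$ up to a null set. Let $X_i$ be the set of data points over $C_i$.

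**Theorem 2.** *Assume* (H$_A$) *with $A=100(m+11)$. There is $\beta_0=\beta_0(f,\ell,\Phi)$ with the following property. For every fixed $\beta\ge\beta_0$ and $\epsilon>0$, w.h.p. every minimizer in Step 4 satisfies, after relabelling,*
$$\sum_{i=1}^k|A_i\,\triangle\,X_i|\le\epsilon n .$$

We now fix the notation for the proofs. Put $\delta=\sigma^{2/3}$. A quantity is *negligible* if it is $O(\sigma^a)$ for every $a$. Level parameters $s$ range over $[1/s_*,s_*]$, where $s_*$ is a large constant that tends to infinity only after $n$ does. Positive constants $c,C$ may depend on $f$, $s_*$ and other fixed parameters, but not on $n,d,q$. The hypothesis implies
$$d\le\log n\le\sigma^{-1/2},\qquad r\le\sigma^{3/4},\qquad 1/n\le\zeta .$$

Let $G_s$ consist of the edges of $G$ of level at most $s$, and put $\rho_s=rs^{1/d}$. Let $\xi_s\in\mathbb R^m$ be the position of a uniform point of the ball $B(0,\rho_s)\subset\mathbb R^d$. Its law is rotation invariant. For every unit vector $\theta$,
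$$|\xi_s|\le C\sigma^{3/4},\qquad \mathbb E(\theta\cdot\xi_s)^2\ge c\sigma^2,\qquad \mathbb E e^{\lambda\theta\cdot\xi_s}\le e^{C\lambda^2\sigma^2}. \tag{1}$$

Extend $f$ periodically. The *branching model* is the random rooted tree in which a vertex at $x\in\mathbb R^d$ has its children at the points of an independent Poisson process of intensity $nq f(\bar z)\,dz$. Edges have levels as above. For a vertex with position $y$, the expected sum of a function $g$ over the positions of its children of level at most $s$ is
$$K_sg(y)=s\,\mathbb E\,(fg)(y+\xi_s).$$

To *examine* a vertex is to reveal its edges of level at most $s_*$ and their other ends, which are then *discovered*.

**Proposition 3.** *Consider an adaptive exploration of $G$ that examines at most $N$ discovered vertices. It starts from one root, or from two extra roots placed independently and uniformly in a ball of radius $\rho_s$. Then it can be coupled with the same exploration of independent branching models so that the two agree with probability $1-O(\zeta N^2)$.*

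*Proof.* The proof is in the Appendix. ∎

## III. Analysis of Prim's algorithm

We work in the branching model until the last paragraph of this section. The *$s$-cluster* of a vertex consists of the vertex and the descendants joined to it by edges of level at most $s$. The vertex *survives at $s$* if this cluster is infinite, and *dies at $s$* otherwise. Let $u_s(y)$ be the survival probability for a vertex with position $y$.

Propositions 4 and 5 use only that $f$ lies between two positive constants and has bounded first and second derivatives. We shall also apply them to other such functions.

### A. The survival probability

**Proposition 4.** *Fix $c_0>0$ and put $\kappa=sf$. Suppose that $|\nabla f(y)|\ge c_0$ or $\kappa(y)\ge1+c_0$. Then, for large $n$,*
$$1-u_s(y)\le\Big(\frac{1+\sigma^{3/4}}{\kappa(y)}\Big)^{3/2}. \tag{2}$$
*Consequently,*
$$\kappa(y)\,(1-u_s(y))\le\exp\big(2\sigma^{3/4}-\tfrac12|\log\kappa(y)|\big). \tag{3}$$

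*Proof.* The function $u_s$ is the limit of the iterates of the monotone map $g\mapsto1-e^{-K_sg}$, started at $g=1$. It therefore dominates every $g$ with values in $[0,1)$ that satisfies $K_sg\ge-\log(1-g)$. We construct such a function.

Put $\kappa'=\kappa/(1+\sigma^{3/4})$. We may assume $\kappa'(y)>1$. For a large constant $b$, the paraboloid
$$h(z)=\kappa'(y)+\nabla\kappa'(y)\cdot(z-y)-b|z-y|^2$$
lies below $\kappa'$. Define
$$H=\max(h,1),\qquad g=1-H^{-3/2},\qquad F=Hg=H-H^{-1/2}.$$
Then $\kappa g\ge(1+\sigma^{3/4})F$. Differentiation in $H$ shows that $F\ge\frac32\log H=-\log(1-g)$. So it is enough to prove
$$(1+\sigma^{3/4})\,\mathbb EF(z+\xi_s)\ge F(z)\qquad\text{whenever }h(z)>1. \tag{4}$$

Within one step of such a point $z$, the function $F$ is the positive part of $h-h^{-1/2}$, which has bounded second derivatives there. Hence $\mathbb EF(z+\xi_s)\ge F(z)-C\sigma^2$. This proves (4) if $F(z)\ge2C\sigma^{5/4}$.

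Otherwise $h(z)=1+o(1)$, and either hypothesis gives
$$|\nabla h(z)|^2=|\nabla h(y)|^2+4b\,(h(y)-h(z))\ge c.$$
By (1), $\mathbb E(\theta\cdot\xi_s)_+\ge c\sigma$ for every unit vector $\theta$. Thus $\mathbb EF(z+\xi_s)\ge c\sigma-C\sigma^2\ge F(z)$, and (4) holds again.

Now $u_s(y)\ge g(y)$ is (2). Inequality (3) follows from (2) when $\kappa(y)\ge1$, and from $u_s\ge0$ otherwise. ∎

By (3), dying clusters are essentially subcritical on both sides of the hypersurface $sf=1$. A random walk cannot stay very close to this hypersurface for long. This yields a uniform bound on dying clusters, with room to raise the level slightly.

### B. Lowering the level by one step

For a constant $\eta>0$, let $S_s$ be the set of vertices joined to the root by a path whose edges have level at most $se^{\eta\delta}$ and whose vertices all die at $s$. If the root dies at $s$, then $S_s$ contains its $s$-cluster. For a unit vector $\theta$, let $Q_\theta(v)$ be the sum of the squared $\theta$-components of the steps on the path from the root to $v$.

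**Proposition 5.** *Fix $c_0>0$. There is $\eta>0$ such that the following holds when the root has a position $y$ with $|\nabla f(y)|\ge c_0$. For each $\theta$, outside an event of negligible probability, $|S_s|\le\Lambda^2\delta^{-2}$ and every $v\in S_s$ satisfies*
$$\operatorname{depth}(v)\le\Lambda^2/\delta,\qquad|\bar v-y|\le\Lambda^3\delta,\qquad|\bar v-y|^2\le C\Lambda^4\big(Q_\theta(v)+\Lambda^3\sigma^2\big).$$
*Moreover, $u_s(y)$ is negligible if $\log(sf(y))\le-\Lambda^4\delta$.*

*Proof.* The children that die at $s$ and those that survive at $s$ form independent Poisson processes. Whether the parent dies depends only on the latter. So, given that the root dies, $S_s$ is a Poisson branching process with mean operator $g\mapsto K_{s^+}((1-u_s)g)$, where $s^+=se^{\eta\delta}$.

Kill this process outside $B=B(y,2\Lambda^3\delta)$. The expected number of its $j$-step paths with a given property is
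$$\mathbb E\Big[\mathbf 1_{\rm property}\prod_{i=1}^j\mathbf 1_B(Y_i)\,s^+f(Y_i)\,(1-u_s(Y_i))\Big], \tag{5}$$
where $Y$ is a random walk with steps distributed as $\xi_{s^+}$. By (3), the $i$th factor is at most $\exp(2\eta\delta-\frac12|\log(sf(Y_i))|)$.

Let $J=\lceil1/\delta\rceil$, so that $\sigma\sqrt J\sim\delta$. For any starting point $Y_0\in B$,
$$\log(sf(Y_i))=a+b\cdot(Y_i-Y_0)+O(|Y_i-Y_0|^2),\qquad |b|\ge c.$$
The error terms for $i\le J$ have a sum of mean $O(\delta)$. For a Brownian motion $W$, we have $\inf_a\int_0^1|a+W_t|\,dt>0$ almost surely. Donsker's theorem, which applies uniformly by (1), therefore gives a constant $c_1>0$ such that
$$\mathbb P\Big(\sum_{i\le J}|\log(sf(Y_i))|\ge c_1\Big)\ge\frac12 .$$
Here $c_1$ does not depend on $Y_0$ or on $\eta\le1$. The expected product of $J$ factors is then at most $e^{3\eta}(1+e^{-c_1/2})/2$, which is less than one for small $\eta$.

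It follows that, from any starting point in $B$, generation $j$ has expected size at most $Ce^{-c\delta j}$. This proves the depth bound for the killed process. It also bounds the expected total size $M(z)$, from any starting point $z$, by $\chi=C/\delta$.

Take $\lambda=1/(4\chi^2)$. By induction on the number of generations, the total size has exponential moment at $\lambda$ at most $1+2\lambda M(z)$. The inductive step is
$$\exp\big(\lambda+2\lambda(M(z)-1)\big)\le1+2\lambda M(z),$$
which follows from $\log(1+x)\ge x-x^2/2$. Markov's inequality gives the size bound.

For $j\le\Lambda^2/\delta$, the product in (5) is at most $e^{2\eta\Lambda^2}$. By (1),
$$\mathbb P\big(|Y_j-y|>\Lambda^2\sigma\sqrt j\big)\le Ce^{-c\Lambda^4}.$$
If $j\ge\Lambda^3$, the squared $\theta$-components of $j$ steps sum to less than $c\sigma^2j$ with probability at most $e^{-c\Lambda^3}$. Summing over $j$ proves both displacement bounds, since $\Lambda^2\sigma\sqrt{\Lambda^2/\delta}=\Lambda^3\delta$. Steps have length $o(\delta)$, so when these bounds hold no vertex was killed.

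Finally, if $\log(sf(y))\le-\Lambda^4\delta$, then $sf\le e^{-\delta}$ on $B$. The same depth and displacement estimates then apply to the $s$-cluster itself, without the factors $1-u_s$. ∎

Let $v(s)$ be the first vertex invaded by Prim's algorithm that survives at $s$. Call a vertex an *$s$-trial* if it is the root or is invaded through an edge of level greater than $s$. When such an edge is accepted, the $s$-clusters of all earlier vertices have been exhausted. Thus $v(s)$ is the first $s$-trial that survives at $s$, and from then on the algorithm stays in the $s$-cluster of $v(s)$.

At the moment a vertex is invaded, its subtree has not influenced the run. This gives the following renewal property.

> **(R)** Given the run up to the invasion of $v(s)$, the subtree of $v(s)$ is a branching model conditioned to survive at $s$. The rest of the run is Prim's algorithm in that subtree.

Put $s'=se^{-\eta\delta}$. Define $\Delta=\overline{v(s')}-y$ if the root survives at $s$, the vertex $v(s')$ exists, and this vector has length at most $2\Lambda^3\delta$. Otherwise put $\Delta=0$.

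**Proposition 6.** *Suppose that $|\nabla f(y)|\ge c_0$ and $u_s(y)\ge\sigma^{10}$, and condition the root to survive at $s$. Outside an event of negligible probability, $v(s')$ exists and at most $\Lambda^2\delta^{-2}$ vertices are invaded before it. These vertices and $v(s')$ all lie over $B(y,2\Lambda^3\delta)$. For every unit vector $\theta\perp\nabla f(y)$,*
$$|\mathbb E\,\theta\cdot\Delta|\le C\Lambda^{12}\delta^2,\qquad \mathbb E(\theta\cdot\Delta)^2\ge c\Lambda^{-4}\,\mathbb E|\Delta|^2-C\sigma^{3/2}. \tag{6}$$

*Proof.* We work without the conditioning and divide by $u_s(y)$ at the end, which keeps negligible terms negligible. If the root survives at $s$, all vertices invaded before $v(s')$ belong to $S_{s'}$. So the first assertions follow from Proposition 5.

Let $\tilde f(z)$ be a smooth function of $\nabla f(y)\cdot(z-y)$ alone. Choose it between positive constants, with bounded derivatives, and equal to the linearization of $f$ near $y$. A tilde will refer to the branching model with $\tilde f$ in place of $f$. We take $\eta$ small enough for both models.

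*A finite experiment.* Run Prim's algorithm. Declare failure if it needs an edge of level greater than $s$. Declare success once it has invaded more than $\Lambda^2\delta^{-2}$ vertices, or a vertex not lying over $B(y,\Lambda^3\delta)$.

Apply Proposition 5 at the levels $s$ and $s'$. In either model, outside a negligible event, success is equivalent to survival at $s$, and on success the last $s'$-trial is $v(s')$. So the experiment determines both the survival indicator and $\Delta$, with negligible error probability.

*Comparison.* The experiment reveals the children of level at most $s$ of $O(\Lambda^2\delta^{-2})$ vertices. These lie in a region where $R=\tilde f/f=1+O(\Lambda^6\delta^2)$. Let $Z$ be the log-likelihood ratio of the two models for this experiment.

If a vertex has offspring intensity $\mu$, its contribution to $Z$ has conditional exponential moment
$$\exp\int\big(R^\lambda-1-\lambda(R-1)\big)\,d\mu\ \le\ \exp(C\lambda^2\Lambda^{12}\delta^4)$$
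at $\lambda=\pm(\Lambda^7\delta)^{-1}$. Hence $\mathbb Ee^{\lambda Z}\le C$. The same holds with the two models exchanged. So $|Z|>\Lambda^9\delta/2$ has negligible probability under both laws. Every function $F$ of the survival indicator and $\Delta$, with $|F|\le1$, therefore satisfies
$$|\mathbb EF-\tilde{\mathbb E}F|\le\Lambda^9\delta\,\mathbb E|F|+\text{negligible}. \tag{7}$$

*Symmetry.* In the second model, reverse the $\theta$-component of any one step and translate the subtree below it accordingly. This preserves the law and all the levels. Thus, given everything else, the signs of these components are independent and uniform, and they do not affect which vertex is $v(s')$. In particular $\tilde{\mathbb E}\,\theta\cdot\Delta=0$, and (7) gives the first inequality in (6).

Consider the event that the root survives at $s$ and $v(s')$ exists with depth at most $2\Lambda^2/\delta$. It does not depend on the signs. On this event the squared $\theta$-displacement of $v(s')$, averaged over the signs, equals $Q_\theta(v(s'))$. Proposition 5, applied to the parent of $v(s')$, and the bound (1) on the last step give
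$$|\Delta|^2\le C\Lambda^4Q_\theta(v(s'))+C\sigma^{3/2}$$
outside a negligible event. The truncation in the definition of $\Delta$ also has negligible effect. Therefore
$$\tilde{\mathbb E}(\theta\cdot\Delta)^2\ge c\Lambda^{-4}\tilde{\mathbb E}|\Delta|^2-C\sigma^{3/2}\tilde u_s(y)-\text{negligible}.$$
Applying (7) to each of the three terms proves the second inequality. ∎

### C. Proof of Theorem 1

By (2), the probability that the run ever uses a level above $s_*$ is $O(s_*^{-3/2})$, with a constant that depends only on $f$. We stop the run if this happens, and let $s_*\to\infty$ at the end.

The arc $\gamma=\gamma_y[0,\tau]$ has a neighbourhood $\mathcal N$ with $C^2$ coordinates $(f,I)$, where $I\in\mathbb R^{m-1}$ is constant along gradient lines and vanishes on $\gamma$. To define $I$, record where a gradient line meets $\{f=f(y)\}$. We take $\mathcal N$ small enough that the coordinates extend beyond its closure. The gradients of the components of $I$ are orthogonal to $\nabla f$ and bounded away from zero.

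*The start.* Put $b=\Lambda^3\sigma^{1/3}$ and define $s_0$ by $s_0f(y)=1+b$. By (2), an $s_0$-trial whose position is within $o(b)$ of $y$ survives with conditional probability at least $b/2$. By Proposition 5, outside a negligible event each failed trial extends the distance reached by at most $2\Lambda^3\delta$.

The first $\Lambda^2/b$ trials therefore stay within $2\Lambda^5\delta/b=o(b)$ of $y$, and w.h.p. one of them survives. So $v(s_0)$ is reached within distance $b$ of $y$, after at most $\sigma^{-2}$ steps.

*The ascent.* Put $s_j=s_0e^{-j\eta\delta}$, and let $y_j$ be the position of $v(s_j)$. Let $j_*$ be the first $j$ at which one of the following holds:

- (a) a vertex with $f\ge f(\gamma_y(\tau))$ has been invaded by the time of $v(s_j)$;
- (b) $y_j\notin\mathcal N$;
- (c) $u_{s_j}(y_j)<\sigma^{10}$.

We also stop on the negligible exceptional events of Proposition 6. Since $u_s=0$ when $s\max f<1$, we have $j_*\le J$ for some deterministic $J=O(1/\delta)$.

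By (R), Proposition 6 applies to each step $\Delta_j=y_{j+1}-y_j$ with $j<j_*$. In particular, at most $C\Lambda^2\delta^{-3}=C\Lambda^2\sigma^{-2}$ vertices are invaded.

Alternative (c) requires one of the first $\sigma^{-3}$ invaded vertices to survive at one of $J+1$ levels at which its survival probability is below $\sigma^{10}$. This has probability $O(\sigma^6)$. When (c) does not occur, the last part of Proposition 5 gives
$$f(y_j)\ge e^{-\Lambda^4\delta}/s_0\ge f(y)-Cb\qquad(j\le j_*). \tag{8}$$

Let $M_j$ be the martingale, stopped at $j_*$, whose increments are the vectors $DI(y_j)\Delta_j$ minus their conditional means. By (6) these means are $O(\Lambda^{12}\delta^2)$. Taylor's formula gives
$$I(y_j)-I(y_0)=M_j+O(\Lambda^{12}\delta). \tag{9}$$
The increments are $O(\Lambda^3\delta)$. So Azuma's inequality gives $\max_j|M_j|\le\Lambda^4\sigma^{1/3}$ w.h.p.

Together with (8), this shows that $y_j$ cannot leave $\mathcal N$ before (a) occurs. Every point of $\Pi$ therefore satisfies
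$$|I|\le C\Lambda^4\sigma^{1/3},\qquad f(y)-Cb\le f\le f(\gamma_y(\tau))+C\sigma^{3/4}.$$
Conversely, along the tree path from the root to the last vertex, $f$ comes within $C\sigma^{3/4}$ of every value it takes on $\gamma$. This proves the upper bound.

*The lower bound.* Let $M'$ be the first component of $M$. Put $a=\Lambda^{-3}\sigma^{1/3}$, and let $j'$ be the first time at which $|M'|\ge a$. Optional stopping and the second inequality of (6) give
$$\mathbb E\sum_{j<j'\wedge j_*}|\Delta_j|^2\le C\Lambda^4\big(a^2+J\sigma^{3/2}\big)\le C\delta/\Lambda^2 .$$
On the other hand, w.h.p. $\sum_{j<j_*}|\Delta_j|\ge c$. The Cauchy–Schwarz inequality then gives $\sum_{j<j_*}|\Delta_j|^2\ge c\delta$. Hence $j'\le j_*$ w.h.p.

By (9), one of the points $y_0,y_{j'-1}\in\Pi$ has $|I|\ge a/5$. Its distance from $\gamma$ is at least $ca\ge\Lambda^{-4}\sigma^{1/3}$.

Finally, apply Proposition 3 with $N=\Lambda^3\sigma^{-2}$. The coupling error is $O(\Lambda^6\sigma)$, so the conclusions transfer to $G$. ∎

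## IV. The clusters and the residue of a minimizer

Theorem 1 concerns a single run. To identify clusters, we must show that runs entering the same region of high density reach the same component of $G_s$. Throughout this section we assume the hypothesis of Theorem 2 and put
$$\varepsilon=\sigma^{m+11},\qquad\alpha=\varepsilon^3,\qquad M=\lceil\alpha^{-13}\rceil .$$
Thus $1/n\le\zeta\le\varepsilon^{100}$.

Fix a level $s$ and a small closed cube $Q\subset\mathbb T^m$ on which $sf>1$. Choose a constant $p>0$ with $(1-p)sf>1$ on a slightly larger cube $Q'$. Put each data point independently in $X^1$ with probability $p$, and in $X^0$ otherwise. These labels can be carried along in Proposition 3. A vertex of $X^0$ is *big* if its component in $G_s[X^0]$ has at least $M$ vertices.

**Proposition 7.** *Each fixed nonempty open subset of $Q$ has w.h.p. at least $cn$ big vertices over it. W.h.p. a single component $\Gamma_Q$ of $G_s$ contains all but at most $3\varepsilon n$ of the big vertices over $Q$.*

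*Proof.* Let $P$ be the operator that averages over balls of radius $\rho_s$ in $\mathbb T^d$. Place an extra point at $z$, keeping its pairs with probability $q$. Given the graph on $X^0$, let $g(z)$ be the probability that its shortest edge to $X^0$ has level at most $s$ and leads to a big vertex.

This event is decided by $M+1$ examinations. Let $z$ lie over $Q'$. Proposition 3, together with Proposition 4 for $(1-p)f$, gives $\mathbb E\,Pg(z)\ge2c_2$ for a constant $c_2>0$. The two-root case of Proposition 3 gives $\operatorname{Var}Pg(z)\le C\zeta M^2$. By the inequalities of Chebyshev and Markov, w.h.p.
$$\operatorname{vol}\{z\text{ over }Q':Pg(z)<c_2\}\le\varepsilon^{20}. \tag{10}$$
Each big vertex contributes at most $s/n$ to $\int Pg$, and only within distance $2\rho_s$ of itself. So (10) proves the first assertion.

For $A\subset X^0$, write $N_A(z)=q\,|A\cap B(z,\rho_s)|$. Since $\mathbb E\int N_{X^0}^2=O(1)$, w.h.p. $\int N_{X^0}^2\le1/\sigma$. Condition on a graph on $X^0$ for which this bound and (10) hold and $|X^1|\ge pn/2$.

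Suppose that the second assertion fails. Then the components of $G_s$ can be split into two groups, each with at least $\varepsilon n$ big vertices over $Q$. This splits the big vertices into sets $A,B$ that are unions of components of $G_s[X^0]$ and are not joined in $G_s$. There are at most $2^{n/M}$ candidates for $(A,B)$. Fix one.

Let $a(z)$ be the probability that a new point at $z$ has a $G_s$-neighbour in $A$, and define $b(z)$ likewise for $B$. Then $a\ge N_A/(1+N_A)$. On a cube strictly between $Q$ and $Q'$, the integral of $N_A$ is at least $s\varepsilon$. The Cauchy–Schwarz inequality shows that $a$ has integral at least $c\varepsilon^2\sigma$ there, and hence so does $Pa$ over $Q'$. Since $Pa\le1$, the set of points over $Q'$ where $Pa\ge2\alpha$ has volume at least $2\alpha$. The same is true of $Pb$.

Choose independent uniform points $z_0,z_1$ over $Q'$. Join them by a segment $(z_t)_{0\le t\le1}$ that stays over $Q'$ and is shortest in the noise coordinates. Each $z_t$ has density at most $C$, because its noise coordinates are uniform and $m$ is fixed. The functions $Pa$ and $Pb$ are $(d/\rho_s)$-Lipschitz, so along the segment they are $\sigma^{-2}$-Lipschitz in $t$.

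With probability at least $c\alpha^2$, we have $Pa(z_0)\ge2\alpha$ and $Pb(z_1)\ge2\alpha$. By continuity, at some point of the segment the two functions are then both at least $2\alpha$ or both at most $2\alpha$. So on an interval of $t$ of length $\alpha\sigma^2$, either $\min(Pa,Pb)\ge\alpha$ or $Pa+Pb\le6\alpha$. The set of points over $Q'$ with one of these two properties therefore has volume at least $c\alpha^3\sigma^2$.

As $a+b\ge g$, the second property accounts for volume at most $\varepsilon^{20}$, by (10). We conclude that
$$\int Pa\cdot Pb\ge c\alpha^5\sigma^2\ge\alpha^6 .$$

Call a three-vertex path in $G_s[X^1]$ a *bridge* if its first vertex has a $G_s$-neighbour in $A$ and its last has one in $B$. The expected number of bridges is at least
$$cn^3(s/n)^2\int Pa\cdot Pb\ge cn\alpha^6 .$$
Given one bridge, the expected number of bridges that meet it is $O(1)$.

Let $Z$ be the largest number of vertex-disjoint bridges. Greedy selection in random order shows that $Z\ge\sum1/(1+\text{number of other bridges met})$, where the sum is over all bridges. By Jensen's inequality, $\mathbb EZ\ge cn\alpha^6$.

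Changing one point of $X^1$ and its incident pairs changes $Z$ by at most one. The bounded differences inequality gives $\mathbb P(Z=0)\le e^{-cn\alpha^{12}}$. Finally, $2^{n/M}e^{-cn\alpha^{12}}\to0$. ∎

The runs of Prim's algorithm could conceivably concentrate on the few big vertices outside $\Gamma_Q$. The next proposition excludes this.

**Proposition 8.** *Fix $\tau>0$. W.h.p., for all but $o(n)$ of the data points $x$ with $\gamma_{\bar x}(\tau)$ in the interior of $Q$, the run of Theorem 1 started at $x$ meets $\Gamma_Q$.*

*Proof.* *The run finds a big vertex.* Fix such a starting position, not critical for $f$, and work in the branching model. Choose $s'<s$ with $s'f>1$ on $Q$. By (2), each $s'$-trial over $Q$ survives with conditional probability at least $c$. So w.h.p. there are at most $\Lambda$ of these trials.

By Theorem 1, the path from the root to the last vertex has a stretch of diameter at least $c$, measured in position, over a fixed compact subset of the interior of $Q$. This stretch has a subpath of diameter at least $c/\Lambda$ with all levels at most $s'$. By Proposition 5, applied to each of the first $\sigma^{-3}$ invaded vertices near the arc, the first vertex of this subpath w.h.p. survives at $s'$.

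Thus more than $\Lambda$ vertices over that compact set are invaded after $v(s')$. Their children with level in $(s',s]$, and the subtrees of these children, are independent of the run. By Proposition 4, w.h.p. one of the first $\Lambda$ such vertices has such a child in $X^0$ whose $s$-cluster inside $X^0$ is infinite.

A further $O(\Lambda M)$ examinations certify that this child is big, so Proposition 3 transfers the statement to $G$. We now average over the starting position. For all but $o(n)$ of the points in question, the run contains a vertex with a big $G_s$-neighbour over $Q$.

*Few runs find an exceptional vertex.* Let $D(x)$ be the set of vertices discovered in the first $\Lambda^3\sigma^{-2}$ examinations by Prim's algorithm in $G_{s_*}$, started at $x$. Replace it by the empty set if it has more than $\sigma^{-3}$ elements, which has probability $o(1)$. We claim that, for two distinct data points,
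$$\mathbb P\big(D(x)\cap D(x')\ne\emptyset\big)\le C\sigma^{-m-6}/n. \tag{11}$$

Condition on the exploration from $x$. The event $x'\in D(x)$ has probability $O(\sigma^{-3}/n)$. The undiscovered points are independent, each conditioned to have no examined neighbour in $G_{s_*}$. Generate them first without this conditioning, and then redraw those that violate it. The expected number redrawn is $O(\sigma^{-3})$.

Explore from $x'$ in the preliminary configuration, ignoring $D(x)$. Up to its first $\sigma^{-3}+1$ discoveries, this exploration agrees with the true one and avoids $D(x)$, unless one of these discoveries is adjacent to $D(x)$ or to a redrawn point.

The preliminary configuration is invariant under translations of the noise coordinates. Hence a given discovery is adjacent to a given vertex of $D(x)$ with probability at most
$$q\,v_{d-m}\,\rho_{s_*}^{\,d-m}\le C\sigma^{-m}/n,$$
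where $v_0=1$. A redrawn point has bounded density, so it is adjacent to a given discovery with probability $O(1/n)$. A union bound proves (11).

Let $W(v)$ be the number of $x$ with $v\in D(x)$. By (11), $\mathbb E\sum_vW(v)^2\le Cn\sigma^{-m-9}$. So w.h.p. $\sum_vW(v)^2\le n\sigma^{-m-10}$.

Let $\mathcal E$ be the set of big vertices over $Q$ outside $\Gamma_Q$. By Proposition 7, the number of $x$ for which $D(x)$ meets $\mathcal E$ is w.h.p. at most
$$\sum_{v\in\mathcal E}W(v)\le\big(3\varepsilon n\cdot n\sigma^{-m-10}\big)^{1/2}=o(n).$$
For the remaining points, the big neighbour found above lies in $\Gamma_Q$. So does the invaded vertex adjacent to it. ∎

*Proof of Theorem 2.* By compactness, there is $\ell'\in(\min f,\ell)$ such that the $U_i$ lie in distinct components of $\{f\ge\ell'\}$. Fix levels
$$1/\ell<s_1<s_2<1/\ell'.$$
Cover each $U_i$ by the interiors of finitely many cubes that meet it and on which $s_1f>1$. Use the same $p$ for all these cubes. By Proposition 7, two cubes whose interiors overlap have w.h.p. the same component $\Gamma_Q$. Since $U_i$ is connected, we obtain one component $\Gamma_i$ of $G_{s_1}$ for each $i$, with $|\Gamma_i|\ge c_3n$. It spans a subtree of $T$ whose levels are at most $s_1$.

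*The components stay separate at level $s_2$.* A path of $G_{s_2}$ that joins the cubes of two different $U_i$ must pass within one step of $\{f<\ell'\}$. It therefore has at least $c\sigma^{-3/4}\ge c(\log n)^{3/2}$ consecutive vertices over a region where $s_2f\le1-c$. The expected number of $j$-edge paths over that region is at most $n(1-c)^j$. So w.h.p. no such path exists.

*One long edge cuts off few points.* We claim that
$$\frac1n\,\max_{e\in T:\ s(e)>s_1}\big|\{x\in X_i:\ e\text{ separates }x\text{ from }\Gamma_i\}\big|\longrightarrow0 \tag{12}$$
in probability.

Given $\epsilon'>0$, choose $\tau$ so that $\gamma_y(\tau)$ is interior to one of the cubes of $U_i$ for all $y\in C_i$ outside a set of probability $\epsilon'$. Apply Theorem 1 and Proposition 8. All but $\epsilon'n+o(n)$ points $x\in X_i$ are joined to $\Gamma_i$ by a path of $T$ whose positions stay within $o(1)$ of $\gamma_{\bar x}[0,\tau]$. An edge that separates such a point from $\Gamma_i$ lies on this path.

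The gradient flow is bi-Lipschitz for times up to $\tau$. Hence the set of $y$ whose arc passes within distance $h$ of a given point has probability at most $C_\tau h^{m-1}$. Since $m\ge2$, this is below $\epsilon'$ for small $h$. The law of large numbers on a finite net makes the corresponding bound for the sample uniform in the given point. This proves (12).

*A good subpartition.* As long as two of the $\Gamma_i$ lie in the same subtree, delete the longest edge on the path between them. Its level exceeds $s_2$. After $k-1$ deletions, each subtree contains exactly one $\Gamma_i$. Therefore
$$\mathrm{MISO}_k(T)\le\frac{k\,\Phi(s_2)^\beta}{c_3n}<\frac{\Phi(s_1)^\beta}{n}$$
for all $\beta$ at least some constant $\beta_0$.

*Every minimizer is correct.* Each part of a minimizer has a nonempty boundary and satisfies
$$\varphi(\partial A_j)<\Phi(s_1)^\beta\,|A_j|/n .$$
So every edge of $\partial A_j$ has level greater than $s_1$. Since $\inf\Phi>0$, we also have $|\partial A_j|\le C_\beta$ and $|A_j|\ge c_\beta n$.

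Each $\Gamma_i$ lies entirely inside or entirely outside $A_j$. By (12), all but $o(n)$ points of $X_i$ lie on the same side as $\Gamma_i$, uniformly over the minimizers. As $|A_j|\ge c_\beta n$, the set $A_j$ must contain at least one $\Gamma_i$. There are $k$ disjoint parts and $k$ components, so each part contains exactly one. After relabelling, $|A_i\,\triangle\,X_i|=o(n)$ for every $i$. ∎

## Appendix: Proof of Proposition 3

Write $\rho=\rho_{s_*}$ and $B_v=B(v,\rho)$. We may assume that $\zeta N^2$ is small. Let $N'$ be the total number of discovered vertices. Then $\mathbb E N'^2=O(N^2)$.

At any stage, the undiscovered points are independent. Their density is proportional to $f(\bar z)(1-q)^{c(z)}$, where $c(z)$ counts the examined vertices $w$ with $z\in B_w$. The normalizing constant is $1-O(N/n)$.

When $v$ is examined, its new neighbours therefore form a binomial process of bounded mean. Compare this process with the Poisson process of the same mean measure, and then compare mean measures. Its total variation distance from the offspring law of the branching model is at most
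$$C\Big(\frac{N+N'}n+q\sum_{w\text{ examined}}\frac{\operatorname{vol}(B_v\cap B_w)}{\operatorname{vol}B_v}\Big), \tag{13}$$
where $N'$ may be replaced by the number of vertices discovered so far. The only other possible discrepancy is an edge of level at most $s_*$ between two discovered vertices that are not parent and child.

Suppose first that $\zeta=q$. The terms (13) have expected sum $O(\zeta N^2)$. Each pair creates an extra edge with conditional probability at most $q$, which contributes $O(\zeta N^2)$ as well.

Suppose now that $\zeta=e^{-d/32}$. If $|v-w|\ge\rho/2$, then $B_v\cap B_w$ lies in a ball of radius $\rho\sqrt{15/16}$. So it occupies at most a fraction $\zeta$ of $B_v$.

Abandon the coupling if a new vertex falls within $\rho/2$ of its parent, or within $\rho$ of any other discovered vertex. Until then, all discovered vertices are at least $\rho/2$ apart. A child of $v$ has density at most $C/\operatorname{vol}B_v$. Hence each pair causes abandonment with probability $O(\zeta)$. The same estimate applies to two roots placed uniformly in a common ball of radius $\rho_s$.

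The probability of abandonment is thus $O(\zeta N^2)$. Before abandonment there are no extra edges, and the terms (13) again have expected sum $O(\zeta N^2)$. ∎
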